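# Exactly unbiased designs for precision-based stopping in randomized experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment that stops when its standard error reaches a target generally has a biased difference in means. We ask whether the design alone can remove this bias, with the estimator unchanged and all units included. For unbounded outcomes of unknown distribution, we characterize every design that does so, allowing arbitrary stopping and adaptive allocation: the harmonic mean of each arm's sample size must not depend on that arm's outcome distribution. Such designs can retain asymptotic coverage and efficiency, but they cannot always give the estimator its target variance, and we find the exact loss. Under restrictions on the outcomes, the biases of the two arm means can instead be made to cancel. For Poisson counts, we give an explicit design that is exactly unbiased and asymptotically attains the target variance. Its allocation, a ratio of two Kullback–Leibler divergences, is the only one with these properties, and asymptotically it never needs more units than equal allocation. For bounded outcomes, such designs exist near every nondegenerate pair of distributions, without parametric assumptions. For binary outcomes, one design can cover all effects smaller than $\Delta$ in absolute value if and only if $\Delta\le 1/2$.

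## 1 Introduction

An experimenter who does not know the outcome variances can still control precision by letting the data determine the sample size. The idea goes back to Stein (1945), Anscombe (1952) and Chow and Robbins (1965), and has recently been extended to infinite-variance data (Blanchet et al., 2026). Nordin and Schultzberg (2024) develop it for randomized experiments. Their fixed-width confidence interval design (FWCID) stops when the usual interval is short enough, and then reports the ordinary difference in means.

One of their arguments for the FWCID is that it distorts this estimator much less than stopping on significance does. Their Remark 3 notes that there is no bias when the effect is constant and the allocation is balanced. Their simulations show that heterogeneous effects bring the bias back. It is small in a large experiment, but it does not average out when many experiments are pooled. Since the estimator is often fixed by a protocol or a reporting platform, it is natural to ask whether a better design could remove the bias altogether.

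Earlier work generally takes the design as given. One line approximates the bias by differentiating the expected reciprocal sample size (Cox, 1952; Siegmund, 1978; Coad and Ivanova, 2001). A second determines its sign under monotonicity conditions (Starr and Woodroofe, 1968; Nie et al., 2018; Shin et al., 2019). A third replaces the estimator, by conditioning or weighting (Blackwell, 1947; Bowden and Trippa, 2017) or simply by discarding a pilot sample. Adaptive allocation has long been combined with fixed-width stopping, but with the aim of saving observations (Robbins et al., 1967). To our knowledge, the designs that leave the difference in means unbiased have not been characterized.

In this paper we treat the classical bias identity as a differential equation for the design. In the nonparametric model of Nordin and Schultzberg, it forces each arm mean to be unbiased separately, which rules out full control of the variance (Theorem 1 and Corollary 1). For counts and for bounded outcomes it has further solutions, in which adaptive allocation makes the two biases equal (Theorems 2 and 3). Throughout, unbiasedness is exact in finite samples, whereas precision is asymptotic, as it is for the FWCID.

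Section 2 gives the framework. Section 3.1 relates bias and variance to the sample sizes, and Sections 3.2–3.4 treat unbounded, Poisson and bounded outcomes. Section 4 tabulates the cost of unbiasedness, and Section 5 discusses the results.

## 2 Setup

Potential outcomes are independent and identically distributed across units. The outcome under arm $w\in\{0,1\}$ has law $F_w$, mean $\mu_w$ and variance $\sigma_w^2<\infty$. We write $F=(F_0,F_1)$ and call $F$ *nondegenerate* if both variances are positive. The average treatment effect (ATE) is $\tau=\mu_1-\mu_0$.

**Definition 1.** A *design* uses past assignments, past outcomes and an independent random seed to decide, at each step, whether to stop or to assign the next unit to one of the arms. Its final arm sizes $N_0,N_1$ are at least one, and are almost surely finite under every pair considered.

This includes Bernoulli trials, blocks, biased coins and response-adaptive allocation. We may represent the successive outcomes in arm $w$ by independent draws $Y_{w1},Y_{w2},\dots$ from $F_w$. The estimator is always

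$$\hat\tau=\hat\mu_1-\hat\mu_0,\qquad \hat\mu_w=\frac1{N_w}\sum_{k\le N_w}Y_{wk}.$$

We write

$$b_w(F)=\mathbb E_F\hat\mu_w-\mu_w,\qquad h_w(F)=\mathbb E_F(1/N_w),\qquad \mathrm{MSE}(F)=\mathbb E_F(\hat\tau-\tau)^2 .$$

Thus $1/h_w$ is the harmonic mean of $N_w$. A design is *unbiased* on a set of pairs if $b_1=b_0$ there.

The exponential tilt of a law $G$ is $G^\theta(dy)\propto e^{\theta y}G(dy)$. If $F_0$ and $F_1$ have everywhere finite moment generating functions, their *tilt plane* is the family $F^\theta=(F_0^{\theta_0},F_1^{\theta_1})$, $\theta\in\mathbb R^2$. The Poisson pairs form one tilt plane and the nondegenerate Bernoulli pairs another. We write $\partial_w=\partial/\partial\theta_w$, so that $\partial_w\mu_w=\sigma_w^2$.

Let $s$ be the target standard error. For an interval of half-width $d$ and level $1-\alpha$, it is $s=d/z_{\alpha/2}$.

**Definition 2.** Consider a family of designs indexed by $s$, with $N_0,N_1\ge m_s$ for some constants $m_s\to\infty$ as $s\to0$. The family has *variance profile* $R$ on a set of pairs if $\mathrm{MSE}/s^2\to R$ there, uniformly on every compact subset of a tilt plane that lies in the set. It is *precise* if $R=1$.

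Most of our constructions have the following form.

**Definition 3.** Let $s\le1/4$ and $m=\lceil s^{-1/2}\rceil$. A *two-stage design* observes a pilot of $m$ units per arm and computes statistics $C_0,C_1\in[1/m,m]$. It obtains $N_w$ by rounding $1/(s^2C_w)$ up or down at random, so that

$$\mathbb E(1/N_w\mid\text{pilot})=s^2C_w .$$

The remaining $N_0+N_1-2m$ assignments are made in random order.

Since $s^2m^2\le1$, we have $N_w\ge m$. The pilot is included in $\hat\tau$.

## 3 Unbiased designs for ATE estimation

### 3.1 Bias and variance along exponential tilts

The first lemma is the identity behind the bias calculations cited in the introduction, together with its second-moment analogue. We include a proof to show that it needs no regularity of the design.

**Lemma 1.** *On an open subset $\Omega$ of a tilt plane, $h_w$, $b_w$ and $\mathrm{MSE}$ are continuous, and*

$$b_w=\partial_wh_w. \tag{1}$$

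*Moreover, in the sense of distributions,*

$$\mathrm{MSE}=\sigma_0^2h_0+\sigma_1^2h_1+\partial_0^2\,\mathbb E N_0^{-2}+\partial_1^2\,\mathbb E N_1^{-2}-2\partial_0\partial_1\,\mathbb E(N_0N_1)^{-1}. \tag{2}$$

*Proof.* We may assume $0\in\Omega$. Let $\psi_w$ be the cumulant generating function of $F_w$. Because the design stops almost surely, the law of the stopped data under $\theta$ has density

$$L_\theta=\exp\Big\{\sum_w N_w\big(\theta_w\hat\mu_w-\psi_w(\theta_w)\big)\Big\}$$

with respect to its law under $0$. Sample means form a reverse martingale, so Doob's inequality gives

$$\mathbb E|\hat\mu_w|^q\le \Big(\frac q{q-1}\Big)^q\,\mathbb E|Y_{w1}|^q,\qquad q>1. \tag{3}$$

Continuity follows from Scheffé's lemma and (3) with $q=4$. Direct differentiation gives

$$(\hat\mu_w-\mu_w)L_\theta=\partial_w(L_\theta/N_w),$$

$$(\hat\tau-\tau)^2L_\theta=\Big(\frac{\sigma_0^2}{N_0}+\frac{\sigma_1^2}{N_1}\Big)L_\theta+\Big(\frac{\partial_1}{N_1}-\frac{\partial_0}{N_0}\Big)^2L_\theta .$$

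Integrate the first identity along a segment in direction $w$. Integrate the second by parts against a smooth test function. Taking expectations gives (1) and (2), with Fubini's theorem justified by (3). ∎

The next lemma turns these identities into necessary conditions on a family of designs. Weak convergence means convergence of integrals against continuous functions with compact support.

**Lemma 2.** *Suppose a family has variance profile $R$ on an open subset $\Omega$ of a nondegenerate tilt plane. Every sequence $s\to0$ has a subsequence along which $h_w/s^2$ converges weakly to a locally bounded function $u_w\ge0$, for $w=0,1$, with*

$$\sigma_0^2u_0+\sigma_1^2u_1=R\quad\text{a.e.} \tag{4}$$

*If the designs are unbiased on $\Omega$, then also, in the sense of distributions,*

$$\partial_1u_1=\partial_0u_0. \tag{5}$$

*Proof.* Fix a compact $K\subset\Omega$ and a compact neighbourhood $K'\subset\Omega$ of it. For $\theta\in K$ and $n\ge m_s$, put $\theta^\pm=(\theta_0,\theta_1\pm n^{-1/2})$. For small $s$, the segment joining these points lies in $K'$.

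On the event $\{N_1=n,\ \pm(\hat\mu_1-\mu_1(\theta))\ge0\}$, Taylor's theorem gives

$$L_{\theta^\pm}/L_\theta\ge\exp\big(-\tfrac12\max_{K'}\sigma_1^2\big).$$

Also, whatever the value of $\hat\tau$,

$$(\hat\tau-\tau(\theta))^2+(\hat\tau-\tau(\theta^\pm))^2\ge \frac{\min_{K'}\sigma_1^4}{2n}.$$

Write $e_n(\theta)=\mathbb E_\theta[(\hat\tau-\tau(\theta))^2;N_1=n]$. The two bounds imply

$$n^{-1}\mathbb P_\theta(N_1=n)\le C\{e_n(\theta)+e_n(\theta^+)+e_n(\theta^-)\},$$

where $C$ depends only on $K'$. Integrating over $K$ and summing over $n$ yields

$$\int_Kh_1\le3C\int_{K'}\mathrm{MSE}=O(s^2).$$

The same holds for $h_0$. Hence the measures $s^{-2}h_w\,d\theta$ have weakly convergent subsequences.

The three expectations differentiated in (2) are at most $(h_0+h_1)/m_s$, so they are $o(s^2)$ in $L^1(K)$. Dividing (2) by $s^2$ therefore gives (4) for the limit measures. These measures are nonnegative and $R$ is continuous, so they have locally bounded densities. Equation (5) follows from (1). ∎

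It is convenient to use the means as coordinates. Write $\sigma_w^2=V_w(\mu_w)$, so that $\partial_w=V_w\partial_{\mu_w}$, and put $a=u_1/V_0$. When $R=1$, equation (4) gives $u_0/V_1=1/(V_0V_1)-a$. Substituting in (5), we obtain

$$(\partial_{\mu_0}+\partial_{\mu_1})\,a=\frac{(1/V_0)'(\mu_0)}{V_1(\mu_1)},\qquad 0\le a\le\frac1{V_0V_1}. \tag{6}$$

This is an ordinary differential equation along each line of constant $\tau$. On a convex domain, it determines $a$ almost everywhere up to an additive function of $\tau$.

**Remark 1.** Suppose the arms receive fixed shares $p_0,p_1$ of the sample. Precision then requires $u_w=u/p_w$, where $u=(\sigma_0^2/p_0+\sigma_1^2/p_1)^{-1}$. With $\gamma_w$ the third central moments,

$$\partial_1u_1-\partial_0u_0=-u^2\big(\gamma_1/p_1^2-\gamma_0/p_0^2\big).$$

This vanishes for constant effects with equal shares, in agreement with Nordin and Schultzberg (2024). It does not vanish on any open set of Poisson or Bernoulli pairs. On such a set, changing only the stopping rule cannot give an unbiased and precise family.

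Equation (5) suggests how to build a design: take $u_1=\partial_0\Phi$ and $u_0=\partial_1\Phi$ for a potential $\Phi$. The following lemma gives the finite-sample version.

**Lemma 3.** *Consider a two-stage design.*

*(a) If $\mathbb EC_1=\partial_0P+c$ and $\mathbb EC_0=\partial_1P+c$ on a tilt plane, for a smooth function $P$ and a constant $c$, then the design is unbiased on that plane.*

*(b) Let $\mathcal M$ be a set of pairs on which the variances are bounded, and let $u_0,u_1$ be functions bounded away from $0$ and $\infty$ on $\mathcal M$. Suppose that, for every $\varepsilon>0$,*

$$\sup_{F\in\mathcal M}\mathbb P_F(|C_w-u_w(F)|>\varepsilon)=o(1/m),\qquad w=0,1. \tag{7}$$

*Put $R=\sigma_0^2u_0+\sigma_1^2u_1$. Then $\mathbb E|s^2N_w-1/u_w|\to0$ and $\mathrm{MSE}/s^2\to R$, uniformly on $\mathcal M$. For each $F\in\mathcal M$, also $(\hat\tau-\tau)/s\Rightarrow\mathcal N(0,R)$.*

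*Proof.* Since $h_w=s^2\mathbb EC_w$, equation (1) gives $b_1=s^2\partial_1\partial_0P=b_0$. This proves (a).

For (b), both $C_w$ and $1/C_w$ are at most $m$. By (7), they converge in $L^1$, uniformly on $\mathcal M$, to $u_w$ and $1/u_w$. This gives the claim about $N_w$.

Write $\hat\mu_w-\mu_w=(S_w+S_w')/N_w$, where $S_w$ and $S'_w$ are the centred sums from the two stages. Since $1/N_w\le2s^2m$,

$$\mathbb E(S_w/N_w)^2=O(s^4m^3)=o(s^2).$$

Given the pilot and the arm sizes, the two terms $S'_w/N_w$ are independent and centred, with variances $\sigma_w^2(N_w-m)/N_w^2$. These variances have expectations $s^2\sigma_w^2\mathbb EC_w+O(s^4m^3)$. This proves the limit of the MSE. The central limit theorem, applied conditionally, gives the last claim. ∎

In particular, when $R=1$ the coverage of $[\hat\tau-d,\hat\tau+d]$ tends to $1-\alpha$.

### 3.2 Unbounded outcomes

Let $\mathcal Y$ be an unbounded closed subset of $\mathbb R$, such as $\mathbb R$, $[0,\infty)$ or the nonnegative integers. Let $\mathcal F$ consist of all pairs of laws on $\mathcal Y$ with positive finite variances. For $\mathcal Y=\mathbb R$, this is the model of Nordin and Schultzberg (2024).

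**Theorem 1.** *For any design, the following statements about $\mathcal F$ are equivalent.*

1. *The difference in means is unbiased.*
2. *The bias of the difference in means is bounded.*
3. *$\mathbb E(1/N_0)$ does not depend on $F_0$, and $\mathbb E(1/N_1)$ does not depend on $F_1$.*
4. *Both arm means are unbiased.*

*Proof.* Clearly 4 implies 1, and 1 implies 2. We need two continuity facts.

First, condition each law in $F$ on $[-k,k]$ and let $k\to\infty$. The conditioned laws converge in total variation and have bounded second moments. Since the design stops almost surely under $F$, coupling shows that the laws of the stopped data also converge in total variation. Together with (3) for $q=2$, this gives convergence of $h_w$ and $b_w$. It therefore suffices to establish 3 and 4 for compactly supported laws. In particular, 3 implies 4 by (1).

Second, for every integer $k\ge1$,

$$|h_0(G,H)-h_0(G',H)|\le k\,d_{TV}(G,G')+1/k. \tag{8}$$

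To see this, run the design twice with the same seed and the same treated outcomes. Couple the first $k$ control outcomes so that they agree except with probability at most $k\,d_{TV}(G,G')$. When they agree, either both runs have the same $N_0\le k$, or both have $N_0>k$.

Now assume 2, say $|b_1-b_0|\le B$. Let $A$ and $H$ be nondegenerate and compactly supported. Integrating (1) over the rectangle $[0,\eta]\times[0,t]$ in their tilt plane gives

$$\int_0^t\{h_0(A^\eta,H^x)-h_0(A,H^x)\}\,dx=\int_0^\eta\{h_1(A^x,H^t)-h_1(A^x,H)\}\,dx-\iint(b_1-b_0). \tag{9}$$

Since $0\le h_1\le1$, the right side is at most $\eta(1+Bt)$ in absolute value.

Let $G$ and $G'$ be two nondegenerate compactly supported control laws. Following an idea of Bahadur and Savage (1956), we add a remote atom. Changing signs if necessary, let $y\to+\infty$ in $\mathcal Y$, and put

$$A=(1-1/y)G+\delta_y/y,\qquad A'=(1-1/y)G'+\delta_y/y,\qquad\eta=y^{-1/2}.$$

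Then $A\to G$ and $A'\to G'$ in total variation. Since $e^{\sqrt y}/y\to\infty$, both $A^\eta$ and $(A')^\eta$ put mass tending to one on $y$. Their total variation distance therefore tends to zero.

Apply (9) to $A$ and to $A'$, subtract, and use (8). In the limit,

$$\int_0^t\{h_0(G,H^x)-h_0(G',H^x)\}\,dx=0\qquad\text{for all }t>0 .$$

The integrand is continuous by Lemma 1, so $h_0(G,H)=h_0(G',H)$. Exchanging the arms completes the proof of 3. ∎

Theorem 1 says that, in terms of harmonic means, an arm may be sized according to the other arm's distribution but never its own. The FWCID violates this condition, because scaling up a continuous $F_1$ sends $h_1$ to zero. We can now calculate exactly how much precision an unbiased design must give up.

**Corollary 1.** *Suppose a family is unbiased on $\mathcal F$ and has a variance profile $R$ on the compactly supported pairs, with $R(G,G)=1$ for every $G$. If $G$ and $H$ have variance ratio $r$, then*

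$$\frac{R(G,H)+R(H,G)}2=\frac{r+1/r}2 .$$

*In particular, no family is both unbiased and precise on $\mathcal F$. There is a family, unbiased on $\mathcal F$, with $R(G,H)=(r+1/r)/2$ for all compactly supported pairs.*

*Proof.* By Theorem 1, $\Lambda=h_1/\sigma_0^2+h_0/\sigma_1^2$ is a function of $F_0$ plus a function of $F_1$. Hence

$$\Lambda(G^x,H^y)+\Lambda(H^x,G^y)=\Lambda(G^x,G^y)+\Lambda(H^x,H^y).$$

By Lemma 2, $\Lambda/s^2$ converges weakly on each of these four planes to the continuous function $R/(\sigma_0^2\sigma_1^2)$. The identity passes to the limit. At $x=y=0$ it reads

$$\frac{R(G,H)+R(H,G)}{\sigma_G^2\sigma_H^2}=\frac1{\sigma_G^4}+\frac1{\sigma_H^4},$$

which is the first claim.

For the last claim, let $\hat\sigma_w^2$ be the pilot variances. Use the two-stage design with $C_1=1/(2\hat\sigma_0^2)$ and $C_0=1/(2\hat\sigma_1^2)$, both truncated to $[1/m,m]$. It satisfies statement 3 of Theorem 1. Hoeffding's inequality gives (7), and Lemma 3 gives the profile. ∎

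The guarantees proved for the FWCID concern coverage and sample size, and do not control the MSE. These weaker guarantees are compatible with exact unbiasedness.

**Corollary 2.** *Fix shares $p_0,p_1>0$ summing to one, and let $\overline N=(\sigma_0^2/p_0+\sigma_1^2/p_1)/s^2$. There is a family, unbiased on $\mathcal F$, such that for every $F\in\mathcal F$,*

$$\mathbb P(|\hat\tau-\tau|\le d)\to1-\alpha,\qquad \mathbb E(N_0+N_1)/\overline N\to1 .$$

*Proof.* Take a pilot of $m=\lceil s^{-1/2}\rceil$ units per arm, and let $\hat N$ be $\overline N$ evaluated at the pilot variances. Put $\hat n_w=\max\{m^2,\lceil p_w\hat N\rceil\}$. Set $N_w=m$ with conditional probability

$$q_w=\frac{1/m^2-1/\hat n_w}{1/m-1/\hat n_w}\le\frac1m ,$$

and $N_w=\hat n_w$ otherwise. Then $h_w=1/m^2$ for every $F$, so Theorem 1 gives unbiasedness.

The pilot variances converge in $L^1$, $q_w\to0$ and $m^2s^2\to0$. Hence $N_w/\overline N\to p_w$ in $L^1$. The pilot contributes $o_p(s)$ to $\hat\tau-\tau$, and the conditional central limit theorem gives the coverage. ∎

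This design removes the bias by occasionally ending an arm very early, which produces rare large errors. That is why Definition 2 is stated in terms of the MSE.

### 3.3 Poisson outcomes

The proof of Theorem 1 used arbitrarily remote atoms. If the model excludes them, the two biases can cancel. We first consider $F_w=\mathrm{Poisson}(\mu_w)$, $\mu_w>0$, where the solution is explicit.

Let $D(x\|y)=x\log(x/y)-x+y$ be the Kullback–Leibler divergence between Poisson laws. Define

$$n_1^*=\frac{\tau^2}{D(\mu_0\|\mu_1)},\qquad n_0^*=\frac{\tau^2}{D(\mu_1\|\mu_0)}, \tag{10}$$

with $n_0^*=n_1^*=2\mu_0$ when $\tau=0$. Also let

$$\Phi(x,y)=-\int_0^\infty\frac{dt}{(x+t)(y+t)}=-\frac{\log y-\log x}{y-x}.$$

With $K_0,K_1$ the pilot totals, we use the two-stage design with

$$\begin{aligned}C_1&=1/m+mK_0\{\Phi(K_0+1,K_1+1)-\Phi(K_0,K_1+1)\},\\ C_0&=1/m+mK_1\{\Phi(K_0+1,K_1+1)-\Phi(K_0+1,K_1)\}.\end{aligned} \tag{11}$$

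A term with the factor $K_w=0$ is taken to be zero.

**Theorem 2.** *In the Poisson model, the following hold.*

*(a) The design (11) is unbiased for all $\mu_0,\mu_1>0$ and all $s\le1/4$. It is precise, the coverage of $\hat\tau\pm d$ tends to $1-\alpha$, and $s^2N_w\to n_w^*$ in $L^1$.*

*(b) For every family that is unbiased and precise on the Poisson pairs, $h_w/s^2\to1/n_w^*$ weakly. Moreover, for every continuous weight $\pi\ge0$ with compact support,*

$$\liminf_{s\to0}\int\pi\,s^2\,\mathbb EN_w\,d\theta\ \ge\ \int\pi\,n_w^*\,d\theta .$$

*(c) We have $n_0^*+n_1^*\le2(\mu_0+\mu_1)$, with equality only if $\mu_0=\mu_1$. The right side is the corresponding requirement under equal allocation.*

*Proof.* Here $\partial_w=\mu_w\partial_{\mu_w}$. Differentiating $\Phi(\mu_0,\mu_1)$ gives

$$u_1^*:=\partial_0\Phi=\frac1{n_1^*}=\int_0^1\frac{t\,dt}{(1-t)\mu_0+t\mu_1}, \tag{12}$$

and symmetrically $u_0^*:=\partial_1\Phi=1/n_0^*$. The integral representations show that $\mu_0u_0^*+\mu_1u_1^*=1$.

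(a) For $K_0\ge1$,

$$C_1=\frac1m+m\int_{K_0}^{K_0+1}\frac{K_0}{x}\,u_1^*(x,K_1+1)\,dx .$$

By (12), $0<u_1^*\le1/2$ when both arguments are at least one. Hence $1/m\le C_1\le m$, and likewise for $C_0$, so the design is well defined.

Let $g(k_0,k_1)=m\Phi(k_0+1,k_1+1)$, which is bounded, and let $P=\mathbb Eg(K_0,K_1)$. A Poisson variable $K$ with mean $\lambda$ satisfies $\lambda\mathbb Ef(K)=\mathbb E[Kf(K-1)]$. Therefore

$$\partial_0P=\mathbb E[(K_0-m\mu_0)\,g(K_0,K_1)]=\mathbb EC_1-1/m,$$

and similarly $\partial_1P=\mathbb EC_0-1/m$. Lemma 3(a) gives exact unbiasedness.

By homogeneity, $mu_1^*(x,y)=u_1^*(x/m,y/m)$. The probability that $K_w/m$ differs from $\mu_w$ by more than a fixed amount is exponentially small in $m$, uniformly on compact sets. Thus (7) holds on compact sets with $u_w=u_w^*$. Lemma 3(b) gives the remaining claims.

(b) Let $(u_0,u_1)$ be a subsequential limit from Lemma 2. Both $u_1/\mu_0$ and $u_1^*/\mu_0$ satisfy (6). Their difference is therefore almost everywhere a function of $\tau$, and its absolute value is at most $1/(\mu_0\mu_1)$. This bound tends to zero along every line of constant $\tau$, so the difference vanishes. Equation (4) then gives $u_0=u_0^*$. All subsequential limits agree, which proves the convergence.

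By Jensen's inequality and the convexity of $1/x$,

$$s^2\,\mathbb EN_w\ge s^2/h_w\ge2n_w^*-(n_w^*)^2\,h_w/s^2 .$$

Integrating against $\pi$ and taking the limit gives the lower bound.

(c) Apply Jensen's inequality to (12), using the density $2t$ on $[0,1]$. It gives $n_1^*\le\frac23(\mu_0+2\mu_1)$, strictly unless $\mu_0=\mu_1$. Adding the symmetric bound proves the claim. ∎

Theorem 2 leaves no choice of allocation. Unbiasedness and precision together dictate the ratio

$$n_1^*/n_0^*=D(\mu_1\|\mu_0)\big/D(\mu_0\|\mu_1).$$

For similar rates, this is close to $(\mu_1/\mu_0)^{1/3}$. It thus lies between equal allocation and Neyman allocation, which uses $(\mu_1/\mu_0)^{1/2}$.

**Remark 2.** Some restriction on the count distributions is necessary. If a family were unbiased for all of them, Theorem 1 would make $h_1$ independent of $\mu_1$. By Theorem 2(b), it could not then be precise even on the Poisson pairs.

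### 3.4 Bounded outcomes

A known bound on the outcomes also excludes remote atoms, and it does so without a parametric model. Let $\mathcal P$ be the set of all laws on $[0,1]$, which is compact in the weak topology.

The difficulty is that $C_0$ and $C_1$ must be positive for every possible pilot, and truncating them would destroy exact unbiasedness. We therefore extend a local potential to a monotone function on all of $\mathcal P^2$. We then approximate it by a polynomial, as is done for Bernoulli factories (Keane and O'Brien, 1994).

For $G,G'\in\mathcal P$, write $G\preceq G'$ if either $G'=G^\theta$ for some $\theta\ge0$, or $\max\operatorname{supp}G\le\min\operatorname{supp}G'$. In the second case we say that the supports are *separated*. Pairs are ordered coordinatewise.

**Lemma 4.** *Let $\mathcal K\subset\mathcal P^2$ be a compact set of nondegenerate pairs. Suppose that $\Phi$, $u_1=\partial_0\Phi$ and $u_0=\partial_1\Phi$ are continuous near $\mathcal K$, and that $u_0,u_1>0$ on $\mathcal K$. Suppose also that $\Phi(F)<\Phi(F')$ whenever $F\preceq F'$ are distinct members of $\mathcal K$.*

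*Then $\mathcal K$ has a compact neighbourhood $\mathcal U$, on which $u_0,u_1>0$, with the following property. For every $\varepsilon>0$ and all sufficiently small $s$, there is a two-stage design that is unbiased on all of $\mathcal P^2$ and satisfies*

$$\sup_{F\in\mathcal U}\mathbb P_F(|C_w-u_w(F)|>6\varepsilon)\le m^{-2},\qquad w=0,1 .$$

*Proof.* *Step 1: the relation is a closed partial order.* It is transitive because tilting preserves supports. It is antisymmetric because $G\preceq G'$ with $G\ne G'$ implies that $G'$ has a strictly larger mean.

To prove closedness, let $G_n\preceq G_n'$ converge to $G$ and $G'$. Separation of supports passes to weak limits, and so does the relation $G_n'=G_n^{\theta_n}$ with $\theta_n$ bounded. After passing to a subsequence, the only other case is $G_n'=G_n^{\theta_n}$ with $\theta_n\to\infty$. For $x<y<\max\operatorname{supp}G$, we then have

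$$G_n'([0,x))\le e^{-\theta_n(y-x)}/G_n((y,1])\to0 .$$

So in this case the limiting supports are separated.

*Step 2: monotone extension.* We claim that $\Phi$ is nondecreasing on some compact neighbourhood $\mathcal K'$ of $\mathcal K$. Otherwise there are pairs $F^{(n)}\preceq F'^{(n)}$ with $\Phi(F^{(n)})>\Phi(F'^{(n)})$, converging to members $F\preceq F'$ of $\mathcal K$. Strict monotonicity on $\mathcal K$ forces $F=F'$.

Since $F$ is nondegenerate, Step 1 shows that $F'^{(n)}$ is eventually a tilt of $F^{(n)}$, by a nonnegative vector tending to zero. This contradicts the positivity of both derivatives near $F$, and the claim follows.

We now use the extension theorem of Nachbin (1965, Chapter I). It states that, in a compact Hausdorff space with a closed partial order, every continuous nondecreasing real function on a closed subset has a continuous nondecreasing extension to the whole space. Extend $\Phi$ from $\mathcal K'$ to $\mathcal P^2$ in this way. Choose $\mathcal U$ inside the interior of $\mathcal K'$, with $u_0,u_1>0$ on $\mathcal U$.

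*Step 3: polynomial approximation.* For continuous $\Psi$, define

$$\mathcal A\Psi(F)=\delta^{-2}\int_{[0,\delta]^2}\Psi(F^\theta)\,d\theta .$$

Then

$$\partial_0\mathcal A\Psi(F)=\delta^{-2}\int_0^\delta\{\Psi(F^{(\delta,t)})-\Psi(F^{(0,t)})\}\,dt,$$

and similarly for $\partial_1$. It follows that $\partial_w\mathcal A\Phi\ge0$ everywhere, and that $\|\partial_w\mathcal A\Psi\|_\infty\le2\|\Psi\|_\infty/\delta$. Fix $\delta$ so small that $|\partial_w\mathcal A\Phi-\partial_w\Phi|\le\varepsilon$ on $\mathcal U$.

By the Stone–Weierstrass theorem, some polynomial $Q$ in the moments of $F_0$ and $F_1$ satisfies $\|Q-\Phi\|_\infty\le\varepsilon\delta/4$. Hence $\|\partial_w\mathcal AQ-\partial_w\mathcal A\Phi\|_\infty\le\varepsilon/2$.

The moments in $Q(F^\theta)$ are ratios $\ell_{wj}/\ell_{w0}$, where $\ell_{wj}=\int y^je^{\theta_wy}\,F_w(dy)$ and $\ell_{w0}\in[1,e^\delta]$. Replace each $1/\ell_{w0}$ by $q(\ell_{w0})$, where $q$ is a polynomial close to $1/x$ in $C^1[1,e^\delta]$. This turns $\mathcal AQ$ into a functional $P$. The derivatives $\partial_w\ell_{wj}$ are bounded covariances. By the chain rule, we can therefore choose $q$ so that $\|\partial_wP-\partial_w\mathcal AQ\|_\infty\le\varepsilon/2$. Consequently,

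$$\partial_wP\ge-\varepsilon\ \text{ on }\mathcal P^2,\qquad|\partial_wP-\partial_w\Phi|\le2\varepsilon\ \text{ on }\mathcal U. \tag{13}$$

*Step 4: the design.* By construction, $P(F)=\mathbb E_Fg$ for a bounded function $g$ of finitely many observations, say $k$ from each arm. Hence

$$\partial_wP(F)=\mathbb E_F\Big[g\sum_{i\le k}(Y_{wi}-Y_{w,k+1})\Big].$$

Let $T_w$ be the pilot U-statistic with this bounded kernel. It is unbiased for $\partial_wP(F)$. Only a fraction $O(1/m)$ of index tuples contain a repetition. So $T_w$ differs uniformly by $O(1/m)$ from $\partial_wP(\hat F)$, where $\hat F$ is the pair of empirical laws. By (13), $T_w\ge-2\varepsilon$ for every pilot once $m$ is large.

Set $C_1=T_0+3\varepsilon$ and $C_0=T_1+3\varepsilon$. These lie in $[1/m,m]$ for large $m$. Lemma 3(a) gives unbiasedness on every tilt plane, and hence on $\mathcal P^2$. The probability bound follows from (13) and the exponential inequality for bounded U-statistics (Hoeffding, 1963). ∎

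We can now show that bounded outcomes present no local obstruction, and locate the global obstruction exactly in the binary case.

**Theorem 3.** *For outcomes in $[0,1]$, the following hold.*

*(a) Every nondegenerate $F^*\in\mathcal P^2$ has a weak neighbourhood on which some family is precise, while being unbiased on all of $\mathcal P^2$. The limiting treated share at $F^*$ can be any prescribed number in $(0,1)$, including the Neyman share.*

*(b) There is a family that is unbiased on all of $\mathcal P^2$ and precise on all nondegenerate Bernoulli pairs with $|\tau|\le1/2$.*

*(c) If $\Delta>1/2$, no family is both unbiased and precise on the nondegenerate Bernoulli pairs with $|\tau|<\Delta$.*

*In (a) and (b), the coverage of $\hat\tau\pm d$ tends to $1-\alpha$ on the stated set.*

*Proof.* For $G\in\mathcal P$, let $V_G(\mu)$ be the variance of the tilt of $G$ that has mean $\mu$. It is defined on the open set of $(G,\mu)$ for which $G$ has mass on both sides of $\mu$. The tilted mean is jointly continuous and strictly increasing in the tilt, so the required tilt is continuous in $(G,\mu)$. Hence $V_G(\mu)$ is jointly continuous. So is $V_G'(\mu)$, which is the ratio of the third and second tilted cumulants. Note also that $V_{G^\theta}=V_G$.

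With $\bar\mu=(\mu_0+\mu_1)/2$ and constants $c,\lambda$, define

$$\Phi(F)=\int_c^{\bar\mu}\frac{dt}{V_{F_0}(t-\tau/2)\,V_{F_1}(t+\tau/2)}+\lambda\tau . \tag{14}$$

This function and its tilt derivatives are continuous on the open set where the integrand is defined along the whole range. Within a tilt plane, $(\partial_{\mu_0}+\partial_{\mu_1})\Phi=1/(\sigma_0^2\sigma_1^2)$. Therefore $u_1=\partial_0\Phi$ and $u_0=\partial_1\Phi$ satisfy $\sigma_0^2u_0+\sigma_1^2u_1=1$.

(a) Take $c=\bar\mu(F^*)$. At $F^*$,

$$u_1=\frac1{2\sigma_1^2}-\lambda\sigma_0^2,\qquad u_0=\frac1{2\sigma_0^2}+\lambda\sigma_1^2 .$$

We can choose $\lambda$ so that both are positive and have any prescribed ratio. Apply Lemma 4 with $\mathcal K=\{F^*\}$, and let $\varepsilon\to0$ sufficiently slowly as $s\to0$. Then (7) holds on $\mathcal U$, and Lemma 3(b) applies.

(b) Take $c=1/2$ and $\lambda=0$. Then (14) is defined near every nondegenerate Bernoulli pair, and on these pairs $V_w(\mu)=\mu(1-\mu)$. We show that both partial derivatives of $\Phi$ are positive when $|\tau|\le1/2$. The function $\Phi$ is symmetric in $(\mu_0,\mu_1)$, and $\Phi(1-\mu_0,1-\mu_1)=-\Phi(\mu_0,\mu_1)$. So it suffices to consider $a=\partial_{\mu_0}\Phi$ for $0\le\tau\le1/2$.

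The function $a$ satisfies the differential equation in (6), and equals $8/(1-\tau^2)^2$ where $\bar\mu=1/2$. Along a line of constant $\tau$, it decreases while $\mu_0<1/2$ and increases afterwards. Substituting $y=1/2-\mu_0$, its infimum on the line is $8/(1-\tau^2)^2-I$, where

$$I=\int_0^{\tau/2}\frac{2y\,dy}{(\frac14-y^2)^2\,\{\frac14-(\tau-y)^2\}}\le\int_0^{\tau/2}\frac{32\,dy}{(1-4y^2)^2(1-y)} .$$

The inequality uses $\frac14-(\tau-y)^2\ge y(1-y)$, which holds because $\tau\le1/2$. The last integrand is convex, so the trapezoidal bound gives

$$I\le\frac8{(1-\tau^2)^2}\Big\{\tau(1-\tau^2)^2+\frac{\tau}{1-\tau/2}\Big\}.$$

The first term in braces is at most $16/(25\sqrt5)<1/3$, and the second is at most $2/3$. Thus $a>0$.

For $j\ge3$, let $\mathcal K_j$ consist of the Bernoulli pairs with $|\tau|\le1/2$ and both means in $[1/j,1-1/j]$. This set is convex in the means, so $\Phi$ is strictly increasing on it. Apply Lemma 4 to $\mathcal K_j$, and let $j\to\infty$ and $\varepsilon\to0$ sufficiently slowly. Then (7) holds on each fixed $\mathcal K_j$, and Lemma 3(b) completes the proof of (b).

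(c) If such a family existed, Lemma 2 would give a nonnegative solution $a$ of (6) on the band $1/2<\tau<\min(\Delta,1)$. Follow a line of constant $\tau$ in this band towards $\mu_1=1$. Then $\mu_0\to1-\tau<1/2$, so $(1/V_0)'$ tends to a strictly negative limit. At the same time, $\int d\mu_1/V_1$ diverges. By (6), $a\to-\infty$ along almost every such line, which contradicts $a\ge0$. ∎

**Remark 3.** The threshold $1/2$ has a simple interpretation. Beyond it, one arm can approach a constant outcome while the other is skewed in the opposite direction. Responding to the variances then pushes the two arm means in opposite directions, and no positive allocation can compensate along the whole line.

## 4 Numerical illustration

Table 1 evaluates the limits (10). It compares the unbiased Poisson design with equal allocation, which needs $2(\mu_0+\mu_1)/s^2$ units, and with Neyman allocation, which needs $(\sqrt{\mu_0}+\sqrt{\mu_1})^2/s^2$. The entries depend only on the ratio of the rates.

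**Table 1.** Limiting allocation and sample size of the unbiased Poisson design.

| $\mu_1/\mu_0$ | Treated share | Neyman share | Size relative to equal allocation | Size relative to Neyman allocation |
|---|---|---|---|---|
| 1 | 0.500 | 0.500 | 1.000 | 1.000 |
| 2 | 0.557 | 0.586 | 0.975 | 1.003 |
| 4 | 0.612 | 0.667 | 0.911 | 1.013 |
| 10 | 0.677 | 0.760 | 0.812 | 1.031 |
| 100 | 0.793 | 0.909 | 0.648 | 1.082 |
| 1000 | 0.856 | 0.969 | 0.587 | 1.104 |

When treatment doubles the rate, exact unbiasedness costs 0.3% more units than Neyman allocation. It still saves 2.5% relative to the balanced FWCID. Requiring unbiasedness for all count distributions is much more expensive. At the same variance ratio, the design in Corollary 1 exceeds the target variance by 25%.

## 5 Discussion

Whether precision-based stopping must bias the difference in means depends on what is known about the outcomes. If they are unbounded and their distributions are unrestricted, each arm mean must be unbiased on its own. A design that attains the target variance for identical arms then misses it by the factor $(r+1/r)/2$, on average over the two orderings of arms with variance ratio $r$. If the outcomes are Poisson or bounded, adaptive allocation can make the two biases cancel exactly.

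The results also apply to the fixed-power design of Nordin and Schultzberg (2024). For a one-sided test with power $1-\beta$ against an effect $\tau_d$, one takes $s=|\tau_d|/(z_\alpha+z_\beta)$, and the statements about bias and variance are unchanged.

Three limitations remain. Our precision guarantees are first-order, so performance with small pilots needs separate study. The Poisson design is explicit, but the designs of Theorem 3 rest on an extension theorem and are existence results. Finally, we have assumed stationary outcomes. Because the allocation changes after the pilot, a time trend would introduce a different bias, which these designs do not address.
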